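# Shuffled quantile regression and the cost of model-free multiclass probability estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free estimators of multiclass conditional probability bracket the probability vector by a series of hard decisions, obtained from weighted classification or from quantile regression of the class label. This paper determines how many fits, chosen in advance, are needed for $L_1$ accuracy $\varepsilon$ with $K$ classes. For weighted multiclass classifiers, for weighted binary classifiers, and for quantile regressions in a fixed label order, the optimal number is of order $K/\varepsilon$. This barrier is broken if the labels are shuffled before each quantile regression. Up to powers of $\log K$, the optimal number then becomes

$$\sup\{K^{1/2}\varepsilon^{-1},\ K^{9/10}\varepsilon^{-3/5},\ K^{33/34}\varepsilon^{-7/17},\ K^{97/98}\varepsilon^{-15/49},\ \ldots\},$$

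where each of the infinitely many terms dominates on its own range of $\varepsilon$. For $\varepsilon\le K^{-5/2}$ the order is exactly $\sqrt K/\varepsilon$. The general upper bound is attained by an explicit random design and a linear program, and it is stable under errors in the fitted quantiles.

## 1 Introduction

A predicted class label is often of limited use without a measure of its reliability. For a covariate $X$ and a label $Y\in\{1,\ldots,K\}$, that measure is the vector $p(x)$ with entries $p_k(x)=P(Y=k\mid X=x)$. Discriminant analysis and logistic regression estimate it through a distributional model. Bracketing methods avoid the model. They fit several hard decision rules, each of which confines $p(x)$ to a part of the simplex, and then intersect these parts. Their main cost is the number of fits.

Wang, Shen and Liu (2008) developed this approach for two classes, using classifiers with $m$ different class weights. The direct multiclass extension of Wu, Zhang and Liu (2010) uses a grid of about $m^{K-1}$ weight vectors. Pairwise decomposition uses about $K^2m$ binary fits (Wang, Zhang and Wu, 2019), and the baseline and one-versus-all schemes of Zeng and Zhang (2022) use about $Km$. Xu and Wang (2012) treat the label as a number and fit its conditional quantiles at $m$ levels. Their bracketing error in $L_1$ is of order $K/m$, so accuracy $\varepsilon$ costs about $K/\varepsilon$ fits. This line of work leaves open how many fits are necessary, and whether quantile regression has an intrinsic advantage over weighted classification.

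This paper answers both questions. With a fixed label order there is no advantage: quantiles, weighted multiclass classifiers and weighted binary classifiers all have optimal cost of order $K/\varepsilon$. In particular, the exponential cost of weighted multiclass classification can be avoided. The order of nominal labels is arbitrary, however, and it can be changed from one quantile regression to the next. Doing so lowers the cost by a factor as large as $\sqrt K$. The main result gives the optimal cost for all $K$ and $\varepsilon$, up to powers of $\log K$. It has infinitely many polynomial regimes, because classes of high probability can hide classes of lower probability, which can in turn hide others.

Some ingredients have precedents. Recovery of a vector from the cell that contains it, and lower bounds by counting cells, are classical in quantization and one-bit compressed sensing (Goyal, Vetterli and Thao, 1998; Jacques et al., 2013). The cell count used here for weighted classifiers is that for tropical hyperplanes (Develin and Sturmfels, 2004). The upper bound uses the small-ball method of Mendelson (2015), together with separation by a margin as in Plan and Vershynin (2014) and Dirksen and Mendelson (2021). Frank and Kramer (2004) randomize over nested groupings of nominal classes. The present problem differs from these in that the resolution of each measurement is set by the unknown probabilities themselves.

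Section 2 formulates bracketing schemes and describes the shuffled estimator. Section 3 states the upper and lower bounds and illustrates them with an example. Section 4 gives a summary, and all proofs are collected in the appendix.

## 2 Multiclass probability estimation via shuffled quantiles

Throughout, $\Delta$ is the probability simplex in $\mathbb R^K$, $\Lambda=1+\log K$, and $v(A)=\sum_{k\in A}v_k$ for a vector $v$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.1 Bracketing schemes

A *quantile rule* is a pair $\xi=(\pi,\tau)$, where $\pi$ is an order of the labels and $\tau\in(0,1)$. Let $A_k$ be the set of labels that precede $k$ in $\pi$, and let $A_k^+=A_k\cup\{k\}$. These sets are the *prefixes* of $\pi$. The answer of the rule at $p\in\Delta$ is the label $k$ with

$$p(A_k)<\tau\le p(A_k^+).$$

To fit the rule, replace $Y$ by its rank in $\pi$ and estimate the conditional $\tau$-quantile by any method. The fitted answer at $x$ is the label whose rank is nearest to the fitted value. The rank may first be jittered with uniform noise on $(-0.5,0.5)$. The estimator of Xu and Wang (2012) is built from such answers, with one order for all levels.

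Four families of rules will be compared.

- $\mathcal W$: weighted multiclass rules $p\mapsto\arg\max_k w_kp_k$, with $w\ge0$ and $w\ne0$.
- $\mathcal B$: binary rules $p\mapsto I(w^Tp>0)$, with $w\in\mathbb R^K$. These include all weighted comparisons of two groups of classes.
- $\mathcal Q_1$: quantile rules in the original order.
- $\mathcal Q$: all quantile rules.

A *scheme with $N$ fits* from a family $\mathcal A$ consists of a possibly random list of $N$ rules, drawn in advance, and a decoder that maps the list and its answers to some $\hat p\in\Delta$. Define $N_{\mathcal A}(K,\varepsilon)$ as the least $N$ for which some scheme, given exact answers, satisfies

$$\sup_{p\in\Delta}E\|\hat p-p\|_1\le\varepsilon .$$

By Fubini's theorem, this is the same as requiring $E\|\hat p(X)-p(X)\|_1\le\varepsilon$ for every distribution of $(X,Y)$.

Fitted answers need not be exact. The disagreement between a label $k$ and a vector $q\in\Delta$ is measured by

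$$V_\xi(k,q)=\{q(A_k)-\tau\}_++\{\tau-q(A_k^+)\}_+ .$$

This function is convex in $q$, and it vanishes when $k$ is the answer at $q$.

**Lemma 1.** *Let the label have distribution $p$, let $f$ be real, and let $k$ be a label whose rank in $\pi$ is nearest to $f$. Then $V_\xi(k,p)\le|f-f^*|$, where $f^*$ is a $\tau$-quantile of the jittered rank. Also, $V_\xi(k,p)$ is at most twice the excess check risk of $f$ for the unjittered rank.*

### 2.2 Design and decoding

For $j\ge1$, put

$$a_j=\sum_{l=1}^j2^l=2^{j+1}-2,\qquad b_j=\sum_{l=1}^jl\,2^l=(j-1)2^{j+1}+2 .$$

For real $K\ge1$ and $\varepsilon>0$, define

$$\Psi(K,\varepsilon)=K\sup_{j\ge1}\,(K\varepsilon^{a_j})^{-1/b_j}.\tag{1}$$

The terms of the supremum tend to 1, and $a_j\le b_j$. Hence $\Psi$ is nondecreasing in $K$ and nonincreasing in $\varepsilon$, with

$$\Psi(K,\varepsilon)\ge\max\{K,\sqrt K/\varepsilon\},\qquad \Psi(K,\varepsilon/u)\le u\,\Psi(K,\varepsilon)\quad(u\ge1).\tag{2}$$

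Taking logarithms shows that term $j+1$ is at least term $j$ exactly when $\varepsilon\ge K^{-\theta_j}$, where $\theta_j=(j+1)/(2^{j+2}-2j-4)$. Since $\theta_j$ decreases strictly to zero, every term has its own regime. The first four are as follows.

| Range of $\varepsilon$ | $\Psi(K,\varepsilon)$ |
|---|---|
| $\varepsilon\le K^{-1}$ | $K^{1/2}\varepsilon^{-1}$ |
| $K^{-1}\le\varepsilon\le K^{-3/8}$ | $K^{9/10}\varepsilon^{-3/5}$ |
| $K^{-3/8}\le\varepsilon\le K^{-2/11}$ | $K^{33/34}\varepsilon^{-7/17}$ |
| $K^{-2/11}\le\varepsilon\le K^{-5/52}$ | $K^{97/98}\varepsilon^{-15/49}$ |

Let $C_1$ be a large universal constant. For a radius $\alpha\in(0,2]$ and an integer $g\ge1$, the block $\mathcal D(\alpha,g)$ contains two kinds of rules.

1. The levels $i/m$, $0<i<m$, in the original order, where $m=\lceil C_1\Lambda^2/\alpha\rceil$.
2. For $B=1$, and for each $B=2^{-i}<1$ in $[\alpha/(2K^2),K\alpha]$, a total of $g+\lceil\Lambda\rceil$ batches. Each batch has $M=\lceil C_1\Lambda^4\Psi(K,\alpha)\rceil$ rules. Every rule has a uniformly random order and a level uniform on $(0,B)$, all drawn independently.

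The design for accuracy $\varepsilon$ is the union of the blocks $\mathcal D(\alpha_l,l+1)$, where $\alpha_l=2^{l-1}\varepsilon$, over all $l\ge0$ with $\alpha_l\le2$. Denote its rules by $\xi_1,\ldots,\xi_N$ and their fitted answers at $x$ by $\hat k_1(x),\ldots,\hat k_N(x)$. The estimator is

$$\hat p(x)\in\arg\min_{q\in\Delta}\ \sum_{\nu=1}^NV_{\xi_\nu}(\hat k_\nu(x),q).\tag{3}$$

The regressions can be run in parallel, and (3) is a linear program. The fitted answers are allowed to contradict one another, so no non-crossing constraint is required.

## 3 Statistical learning theory

### 3.1 Minimax theory

The first result settles the cost of the three families in existing use.

**Theorem 1.** *Let $K\ge2$ and $0<\varepsilon\le1/64$. For each $\mathcal A\in\{\mathcal W,\mathcal B,\mathcal Q_1\}$,*

$$cK/\varepsilon\le N_{\mathcal A}(K,\varepsilon)\le CK/\varepsilon .$$

*The upper bounds are attained by deterministic schemes.*

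The next result bounds the error of the shuffled estimator for arbitrary fitted answers.

**Theorem 2.** *Let $K\ge2$ and $0<\varepsilon\le1$. The design of Section 2.2 has $N\le C\Lambda^7\Psi(K,\varepsilon)$ rules. For every $p\in\Delta$ there is a random variable $Z(p)$, determined by the design, such that $EZ(p)\le\varepsilon$ and*

$$\|\hat p-p\|_1\le Z(p)+\sum_{\nu=1}^NV_{\xi_\nu}(\hat k_\nu,p)\tag{4}$$

*simultaneously for all labels $\hat k_1,\ldots,\hat k_N$ and all minimizers $\hat p$ in (3).*

The main theorem shows that no choice of orders, levels or decoder does substantially better.

**Theorem 3.** *For all $K\ge2$ and $0<\varepsilon\le1/64$,*

$$c\,\Lambda^{-2}\,\Psi(K,\varepsilon)\le N_{\mathcal Q}(K,\varepsilon)\le C\,\Lambda^7\,\Psi(K,\varepsilon).\tag{5}$$

*If also $\varepsilon\le K^{-5/2}$, then*

$$c\sqrt K/\varepsilon\le N_{\mathcal Q}(K,\varepsilon)\le C\sqrt K/\varepsilon.\tag{6}$$

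Since $a_j/b_j\le3/5$ for $j\ge2$, one has $\Psi(K,\varepsilon)\le(K/\varepsilon)\max\{K^{-1/2},\varepsilon^{2/5}\}$. Thus, for every fixed $\theta>0$ and $\varepsilon\le K^{-\theta}$, shuffled quantiles need polynomially fewer fits than every scheme covered by Theorem 1.

Estimation error can be included by applying Lemma 1 to (4) at $p=p(x)$ and integrating over $x$.

**Corollary 1.** *Suppose that, for every rule in the design, the fitted quantile function of the jittered rank satisfies $E|\hat f(X)-f^*(X)|\le\gamma_n$. Alternatively, suppose that the fit to the unjittered rank has expected excess check risk at most $\gamma_n/2$. Then*

$$E\|\hat p(X)-p(X)\|_1\le\varepsilon+C\Lambda^7\Psi(K,\varepsilon)\gamma_n .$$

*If $\gamma_n\le K^{-5/2}$, the choice $\varepsilon=K^{1/4}\gamma_n^{1/2}$ gives the bound $C\Lambda^7K^{1/4}\gamma_n^{1/2}$.*

In terms of the same $L_1$ regression error, Theorem 1 of Xu and Wang (2012) gives a bound of order $K/m+Km^2\gamma_n$, which is at best $K\gamma_n^{1/3}$. Corollary 1 needs the regression guarantee in every order used. This is a natural requirement for nominal labels, but it may be restrictive for ordinal ones.

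### 3.2 A theoretic example

The following informal calculation shows where the exponents come from. Take $\varepsilon=K^{-1/2}$, so that each probability must be found to within about $K^{-3/2}$. The schemes of Theorem 1 need about $K^{3/2}$ fits.

Suppose first that all probabilities are of order $1/K$, and perturb each by $\pm K^{-3/2}$. In a fixed order the perturbations can cancel along every prefix. In a random order they add up to about $K^{-1}$, which is the width of a class. A constant fraction of the answers then change, and the cost is close to $K$.

Now let $K^{4/5}$ classes have probability of order $K^{-4/5}$, and let the rest have probability of order $K^{-6/5}$. A central level usually falls well inside a large class, and it detects the shift $K^{-1}$ with probability about $K^{-1/5}$. A level near $K^{-1}$ can avoid the large classes, but it reaches only about $K^{1/5}$ small ones. Their total shift is $K^{-7/5}$, which is again a fraction $K^{-1/5}$ of a class width. About $K$ informative answers are needed, so the cost rises to $K^{6/5}=\Psi(K,K^{-1/2})$.

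The $j$-th term of (1) comes in the same way from classes of $j$ different sizes. Lemma 2 in the appendix shows that no other configuration is harder.

## 4 Summary

The freedom to reorder nominal labels makes quantile regression provably cheaper than weighted classification, when cost is measured by the number of fits. The optimal number is $\Psi(K,\varepsilon)$ up to powers of $\log K$, and it is of order $\sqrt K/\varepsilon$ at high accuracy.

The lower bounds concern bracketing schemes, in which the rules are chosen in advance and only a label is read from each fit. They do not cover sequential designs or decoders that use the fractional part of a jittered quantile. The constants in the proofs are large, and no claim is made about performance at moderate $K$. The exact logarithmic factors in (5), and the optimal cost of deterministic designs with several orders, remain open.

## Appendix: technical proofs

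**Proof of Lemma 1.** The distribution function $F$ of the jittered rank is 1-Lipschitz. It satisfies $F(f^*)=\tau$ and $F(f)\in[p(A_k),p(A_k^+)]$. Since $V=V_\xi(k,p)$ is the distance from $\tau$ to this interval, $V\le|f-f^*|$.

For the second claim, let $k$ have rank $r$, and suppose $V=p(A_k)-\tau>0$. The check risk of the unjittered rank has slope at least $V$ on $(r-1,\infty)$, and $f\ge r-1/2$. The excess risk is therefore at least $V/2$. The case $V=\tau-p(A_k^+)>0$ is symmetric. ∎

**Proof of Theorem 1.** *Lower bound.* Fix the $N$ rules, put $d=K-1$, and draw $p$ uniformly from $\Delta$. Outside a null set, at most $\binom{N+d}{d}$ answer sequences occur. For $\mathcal B$, this follows from the bound $\sum_{i\le d}\binom Ni$ on the number of regions of a hyperplane arrangement.

For the other two families, the sequence is determined by the counts $n_k$ of answers equal to $k$. For $\mathcal Q_1$ this holds because the answers are monotone in $\tau$. For $\mathcal W$, the sequence $(k_\nu)$ is the unique maximizer of

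$$\sum_\nu\log w_{\nu,k_\nu}+\sum_kn_k\log p_k .$$

If two different sequences with equal counts both occurred, each would have the strictly larger first sum.

The points of $\Delta$ within $L_1$ distance $u$ of a given point of $\Delta$ lie in a translate of $(u/2)(\Delta-\Delta)$. Rogers and Shephard (1957) give $\operatorname{vol}(\Delta-\Delta)\le\binom{2d}{d}\operatorname{vol}(\Delta)\le4^d\operatorname{vol}(\Delta)$. Hence

$$P(\|\hat p-p\|_1\le u)\le\{2eu(N+d)/d\}^d .$$

Taking $u=d/\{4e(N+d)\}$ gives $E\|\hat p-p\|_1\ge d/\{8e(N+d)\}$. Averaging extends this to random schemes, and the lower bound follows.

*Upper bounds.* For $\mathcal Q_1$, the levels $i/m$ determine each cumulative probability within $1/m$, and hence $p$ within $2K/m$.

For the other families, arrange the labels in a dyadic binary tree. There are at most $2K/2^h$ nodes of height $h$, each containing at most $2^h$ labels. Put $m_h=\lceil C2^{3h/4}/\varepsilon\rceil$. Using at most $2m_h$ rules at each node of height $h$ costs $O(K/\varepsilon)$ rules in total.

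For $\mathcal B$, bracket the conditional probability of the left child at each node within $1/m_h$, and multiply along paths. Replacing the splits one height at a time bounds the error by $\sum_h2/m_h\le\varepsilon$.

For $\mathcal W$, write $M_S=\max_{k\in S}p_k$. Let a node $S$ of height $h$ have a child $A$ with sibling $A'$. Use weight 1 on $A$, weight $(i/m_h)^2$ on $A'$ and weight 0 elsewhere, for $i=1,\ldots,m_h$. Let $\hat r_A$ be the largest $i/m_h$ whose answer lies in $A$, or 0 if there is none. An only child has $\hat r_A=1$. If $M_S>0$, then

$$0\le(M_A/M_S)^{1/2}-\hat r_A\le1/m_h .$$

Let $u_k$ be the product of the $\hat r_A$ on the path to $k$, and let $v_k=M_{\rm root}^{1/2}u_k$. Telescoping gives $|\sqrt{p_k}-v_k|\le\sum_{S\ni k}M_S^{1/2}/m_{h(S)}$. The $M_S$ at one height sum to at most 1, so

$$\|\sqrt p-v\|_2\le\sum_h2^{h/2}/m_h\le\varepsilon/4 .$$

Set $\hat p_k=u_k^2/\|u\|_2^2$. Then $\|\sqrt{\hat p}-\sqrt p\|_2\le\varepsilon/2$, and therefore $\|\hat p-p\|_1\le\varepsilon$. ∎

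The proof of Theorem 2 needs two lemmas. For $p\in\Delta$, let $T(h)$ be the mass outside its $h$ largest entries, and let $\mu(\sigma)=\sum_k\min(p_k,\sigma)$.

**Lemma 2.** *Suppose that at least $s$ entries of $p$ are at least $\eta>0$, and let $1\le s'\le s$. Put*

$$\sigma(h)=\eta\sqrt{s'/(h+1)},\qquad L=2\Psi(s',s'\eta/2)/s' .$$

*There is an integer $h\ge0$ such that $h+1\le s'$ and $\mu(\sigma(h))\ge T(h)/L$, and such that either $h=0$ or $T(h)\le K\sigma(0)$.*

**Proof.** Start from $h_0=0$, and let $h_{l+1}$ be the number of entries exceeding $\sigma(h_l)$. Then

$$\mu_l:=\mu(\sigma(h_l))=h_{l+1}\sigma(h_l)+T(h_{l+1}),\qquad T(h_{l+1})\le K\sigma(0).$$

Put $w_l=(h_l+1)/s'$ and $\varepsilon'=s'\eta/2$. Stop at the first $l$ with $w_l>1$ or $\mu_l\ge T(h_l)/L$.

At each step before stopping, $T(h_{l+1})\le\mu_l<T(h_l)/L$, so $\mu_l<L^{-(l+1)}$. Also $\eta\le\sigma(h_l)\le s\eta\le\mu_l$. As $L\ge2$, the process must stop. The same inequalities give $(h_{l+1}+1)\sigma(h_l)\le2\mu_l$, and thus

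$$w_{l+1}<w_l^{1/2}L^{-(l+1)}/\varepsilon' .$$

Let $j$ be the stopping index. If $j=0$, then $w_j=1/s'\le1$. Otherwise, iterating the last display gives

$$w_j^{2^j}<\{s'(\varepsilon')^{a_j}\}^{-1}L^{-b_j}\le1$$

by (1). In both cases the process stops through the second condition, and $h=h_j$ has the required properties. ∎

Define the margin with which a rule separates two vectors by

$$\Gamma_\xi(p,q)=\max_A\ \min\{|\tau-p(A)|,\,|\tau-q(A)|\}.$$

The maximum is over prefixes $A$ for which $\tau$ lies strictly between $p(A)$ and $q(A)$, and it is zero if there are none. For every label $k$,

$$\Gamma_\xi(p,q)\le V_\xi(k,p)+V_\xi(k,q).\tag{7}$$

To see this, suppose by symmetry that $p(A)<\tau<q(A)$. If $k\in A$, then $V_\xi(k,p)\ge\tau-p(A)$. Otherwise $V_\xi(k,q)\ge q(A)-\tau$.

Two standard inequalities will be used; see Boucheron, Lugosi and Massart (2013, Chapters 2 and 11). Let $v_1,\ldots,v_M$ be i.i.d. bounded vectors, and let $\zeta_i$ be independent random signs. For a 1-Lipschitz function $\phi$ and a bounded set $\mathcal S$, symmetrization and contraction give

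$$E\sup_{\delta\in\mathcal S}\sum_i\{E\phi(v_i^T\delta)-\phi(v_i^T\delta)\}\le2E\sup_{\delta\in\mathcal S}\sum_i\zeta_iv_i^T\delta.\tag{8}$$

If $v_i\in\{0,1\}^K$ and each coordinate has mean at most $\beta$, the maximal form of Bernstein's inequality gives

$$E\Big\|\sum_i\zeta_iv_i\Big\|_\infty\le\sqrt{2M\beta\Lambda}+\Lambda.\tag{9}$$

**Lemma 3.** *Fix $p\in\Delta$. With probability at least $1-4^{-g}$, every $q\in\Delta$ with $\|q-p\|_1=\alpha$ satisfies*

$$\sum_{\xi\in\mathcal D(\alpha,g)}\Gamma_\xi(p,q)\ge4\alpha .$$

**Proof.** *Step 1: choice of scale.* The negative entries of $\delta=q-p$ sum to $-\alpha/2$. Since $\sum_{s\le K}1/s\le\Lambda$, there is an $s$ such that at least $s$ labels satisfy

$$\delta_k\le-\eta,\qquad\eta=\alpha/(2s\Lambda).$$

Call these labels active, and say that $q$ has type $s$. Active labels have $p_k\ge\eta$.

Suppose $s<2^{14}$. For an active $k$, one of the prefixes $A_k,A_k^+$ in the original order has $|\delta(A)|\ge\eta/2$. The middle third of the interval between $p(A)$ and $q(A)$ contains at least $m\eta/6-1$ grid levels, each with margin at least $\eta/6$. These margins total at least $4\alpha$ when $C_1$ is large.

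Now fix a type $s\ge2^{14}$ that occurs. Apply Lemma 2 with $s'=2^{-14}s$, and put $\sigma=\sigma(h)$, $T=T(h)$ and $t=1/\{16(h+1)\}$. These quantities depend on $p$ and $s$ but not on $q$. They satisfy

$$\sigma=\eta\sqrt{st}/32\ge\eta,\qquad tT\ge ts\eta/2\ge\sigma .$$

If $h=0$, take $B=1$. Otherwise take the power of two $B\in[18tT,36tT)$. In the latter case $B\le1$, $B\ge\eta\ge\alpha/(2K^2)$, and $B\le2K\sigma(0)\le K\alpha$. So $B$ is one of the scales in the block. Lemma 2 and (2) give

$$\rho:=\frac{t\mu(\sigma)}B\ge\frac1{36L},\qquad sL\le C\Lambda\Psi(K,\alpha).$$

Consequently

$$M\rho\ge cC_1\Lambda^3s.\tag{10}$$

*Step 2: a score for one rule.* Generate the order by sorting independent uniform variables $U_1,\ldots,U_K$ on $[0,1]$, and draw $\tau$ uniformly from $(0,B)$. Call $k$ a positive anchor if

$$U_k\in[t/2,t],\qquad p(A_k)\le16tT,\qquad 0<\tau-\sigma-p(A_k)\le\min(p_k,\sigma).$$

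Define a negative anchor in the same way, with $\tau+2\sigma$ in place of $\tau-\sigma$. There is at most one anchor of each sign, because the intervals $(p(A_k),p(A_k^+)]$ are disjoint.

Let $v^\pm$ be the indicator vector of $A_k$ for the anchor of the given sign, or zero if there is none. These vectors do not depend on $\delta$. With $\phi(u)=\min\{1,(u-3)_+\}$, put

$$G_\delta=\phi(\delta^Tv^+/\sigma)+\phi(-\delta^Tv^-/\sigma).$$

If the first term is positive, then $\sigma<\tau-p(A_k)\le2\sigma$ and $q(A_k)>p(A_k)+3\sigma$. The margin is then at least $\sigma$, and the same holds for the second term. Hence

$$\Gamma_\xi(p,q)\ge\sigma G_\delta/2.\tag{11}$$

*Step 3: the mean score.* Let $q$ have type $s$. Fix $k$, condition on $U_k=u\in[t/2,t]$, and let $A'=\{k'\ne k:U_{k'}<2u\}$.

The probability that $A'$ contains one of the $h$ largest entries of $p$ is at most $2th\le1/8$. By Markov's inequality, its other labels have total mass above $16tT$ with probability at most $1/8$. The number of active labels in $A'$ is binomial with mean at least $st/2\ge512$. By Chebyshev's inequality, it falls below $st/4$ with probability at most $1/4$. So, with probability at least $1/2$, the set $A'$ has mass at most $16tT$ and at least $st/4$ active labels.

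Given $A'$, the prefix $A_k$ is a uniformly random subset of it. Thus $\delta(A_k)$ is a constant plus a Rademacher sum $R$, whose standard deviation on the preceding event is at least $\eta\sqrt{st}/4=8\sigma$. Since $ER^4\le3(ER^2)^2$, the Paley–Zygmund inequality gives $P(|R|\ge4\sigma)\ge3/16$. By symmetry, $|\delta(A_k)|\ge4\sigma$ with conditional probability at least $3/32$.

When these events occur, consider the levels that make $k$ an anchor with the sign of $\delta(A_k)$. They form an interval of length $\min(p_k,\sigma)$. This interval lies between $p(A_k)$ and $q(A_k)$ and does not exceed $18tT$, so it is contained in $[0,B]$. On it, the corresponding term of $G_\delta$ equals 1. Summing over $k$ yields

$$EG_\delta\ge\frac t2\cdot\frac3{64}\cdot\frac{\mu(\sigma)}B=\frac{3\rho}{128}.\tag{12}$$

*Step 4: uniformity.* If $v_k^\pm=1$, then both $U_k$ and the variable of the anchor are at most $t$. Therefore $Ev_k^\pm\le t^2\mu(\sigma)/B=t\rho$. For one batch, (8) and (9) give

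$$E\sup_{\|\delta\|_1\le\alpha}\sum_{i=1}^M(EG_\delta-G_{\delta,i})\le\frac{4\alpha}\sigma\Big(\sqrt{2Mt\rho\Lambda}+\Lambda\Big)\le C\Big(\sqrt{\Lambda^3sM\rho}+\Lambda^2s\Big).$$

The last step uses $\alpha\sqrt t/\sigma=64\Lambda\sqrt s$ and $\alpha/\sigma\le2s\Lambda$. By (10), the right side is at most $M\rho/512$ when $C_1$ is large.

The supremum is nonnegative, since it includes $\delta=0$. Markov's inequality and (12) now show that, with probability at least $3/4$, all $q$ of type $s$ satisfy $\sum_iG_{\delta,i}\ge M\rho/64$. By (10) and (11), their total margin is at least $\eta M\rho/128\ge4\alpha$.

All batches at this scale fail with probability at most $4^{-g-\Lambda}\le4^{-g}/K$. A union bound over $s$ completes the proof. ∎

**Proof of Theorem 2.** Write $D(q)$ for the objective in (3), and let $F_l$ be the event that the conclusion of Lemma 3 fails for $\mathcal D(\alpha_l,l+1)$. Put

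$$Z(p)=\alpha_0+\sum_l2\alpha_lI(F_l).$$

Then $EZ(p)\le\alpha_0(1+\sum_{l\ge0}2^{l+1}4^{-l-1})=\varepsilon$.

If $\|\hat p-p\|_1<\alpha_0$, then (4) is immediate. Otherwise $\alpha_l\le\|\hat p-p\|_1<2\alpha_l$ for some block $l$, and (4) is immediate on $F_l$. Outside $F_l$, take $q$ on the segment from $p$ to $\hat p$ with $\|q-p\|_1=\alpha_l$. Convexity gives $D(q)\le D(p)$. By (7) and Lemma 3,

$$4\alpha_l\le D(p)+D(q)\le2D(p).$$

Thus $\|\hat p-p\|_1<D(p)$, which proves (4).

Block $l$ has at most $C\Lambda^5(\Lambda+l)\Psi(K,\alpha_l)$ rules. Let $l_*$ be the number of blocks with $\alpha_l\le1/K$. For these, $\Psi(K,\alpha_l)=2^{-l}\Psi(K,\alpha_0)$. There are at most $C\Lambda$ other blocks, each with $l\le l_*+C\Lambda$ and $\Psi(K,\alpha_l)\le2^{1-l_*}\Psi(K,\alpha_0)$. Summing and using (2) gives $N\le C\Lambda^7\Psi(K,\varepsilon)$. ∎

**Proof of Theorem 3.** The upper bound in (5) is Theorem 2 with exact answers. Steps 1–3 prove the lower bounds, and Step 4 proves the upper bound in (6).

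*Step 1: reduction to the entropy of one answer.* Put $\eta=16\varepsilon/K$. Let $z=(z_1,\ldots,z_{K-1})$ be random, with $z_k\ge\eta$ and $\sum_kz_k\le1/2$. Let $\zeta_k$ be independent random signs, independent of $z$. Define

$$p_k=z_k+\eta\zeta_k\quad(k<K),\qquad p_K=1-\sum_{k<K}p_k .$$

Then $p\in\Delta$, since $K\eta\le1/4$.

If a scheme has risk at most $\varepsilon$, the signs of $\hat p_k-z_k$ recover the $\zeta_k$ with at most $\varepsilon/\eta\le(K-1)/8$ errors on average. By Fano's inequality for each sign, the answers carry at least $cK$ nats of information about $\zeta$, given $z$ and the design. Subadditivity of the entropy $H$ gives

$$N\ \sup_\xi H(\text{answer of }\xi\mid z)\ge cK.\tag{13}$$

In particular, $N\ge cK/\Lambda$.

Fix a rule, and list the labels other than $K$ in its order. Let $S_r$ and $\zeta(r)$ be the sums of the first $r$ values of $z_k$ and $\zeta_k$. A prefix that omits $K$ has probability $S_r+\eta\zeta(r)$ for some $r$. A prefix that contains $K$ has probability one minus such a sum in the reversed order. So the answer is determined by the comparisons

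$$\operatorname{sign}\{S_r+\eta\zeta(r)-\tau\},\qquad1\le r<K,\tag{14}$$

together with their analogues for the reversed order at level $1-\tau$. It suffices to bound (14) uniformly over orders and levels. Ties have probability zero under the priors below.

The following fact will be used twice. Suppose $W_i$ is the sum of the first $i$ terms of an independent sequence of uniform variables on $[x,2x]$, plus a constant that is nondecreasing in $i$. Then

$$\sum_{i\ge1}(\text{density of }W_i)\le2/x.\tag{15}$$

Indeed, let $W_i'$ be $W_i$ without its last uniform term. The density of $W_i$ at $y$ is $P(W_i'\in[y-2x,y-x])/x$, and the $W_i'$ are at least $x$ apart.

*Step 2: classes of one size.* Take the $z_k$ independent and uniform on $[x,2x]$, with $x=1/(4K)\ge\eta$. Given $z$, Hoeffding's inequality shows that the $r$-th comparison in (14) differs from $\operatorname{sign}(S_r-\tau)$ with probability at most $\exp\{-(S_r-\tau)^2/(2K\eta^2)\}$. The binary entropy of $u$ is at most $2\sqrt u$. By (15), the conditional entropies of the comparisons therefore sum to at most

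$$\frac4x\int e^{-y^2/(4K\eta^2)}\,dy\le C\varepsilon\sqrt K .$$

Now (13) gives $N\ge c\sqrt K/\varepsilon$, the lower bound in (6).

*Step 3: classes of several sizes.* Put $\varepsilon'=K\eta=16\varepsilon$ and $L=\Psi(K,\varepsilon')/K$. By (2), it is enough to prove $N\ge cKL/\Lambda^2$. Step 2 does so when $\varepsilon'\le1/K$. The bound $N\ge cK/\Lambda$ does so when $L\le C_2\Lambda$, where $C_2$ is a large constant. We may thus assume

$$C_2\Lambda<L\le1/\varepsilon'<K .$$

Since $L>1$, the supremum in (1) is attained at some $j$. Define

$$w_0=1/K,\qquad w_l=w_{l-1}^{1/2}L^{-l}/\varepsilon',\qquad x_l=L\eta\,w_{l-1}^{-1/2}/12\qquad(1\le l\le j).$$

Then $w_l^{2^l}=\{K(\varepsilon')^{a_l}\}^{-1}L^{-b_l}\le1$, with equality at $l=j$. Moreover, $w_l/w_{l-1}=(Lw_{l+1}/w_l)^2$ for $l<j$. Backward induction shows that $w_l$ is nondecreasing and that $w_l/w_{l-1}\ge L^2$ for $l<j$. In particular $j\le K$. Also

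$$x_1\ge\cdots\ge x_j\ge2\eta,\qquad Kw_lx_l=L^{1-l}/12.\tag{16}$$

Independently for each $k<K$ and each $l\le j$, give label $k$ an *$l$-mark* with probability $w_l$. Each $l$-mark carries an independent amount that is uniform on $[x_l,2x_l]$. Let $z_k$ be the total amount on label $k$.

Every label has a $j$-mark, so $z_k\ge2\eta$. By (16), $E\sum_kz_k\le1/4$. The prior is this law conditioned on $\sum_kz_k\le1/2$. The conditioning multiplies probabilities by at most 2, so it may be ignored in the following bound.

Say that a *change* occurs at $r$ if the comparison in (14) differs from $\operatorname{sign}(S_r-\tau)$. We claim that

$$P(\text{some change occurs})\le C\Lambda/L.\tag{17}$$

If $\tau<x_j/2$, all partial sums exceed $\tau$, with or without the perturbation, and there is no change. Otherwise let $l$ be the least index with $\tau\ge x_l/2$. A label with an $l'$-mark for some $l'<l$ has $z_k-\eta\ge x_{l'}/2>\tau$. Hence no change occurs at or after such a label.

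Put $\lambda=2\Lambda$. With probability at least $1-C/K$, the following all hold.

- (a) For $l'\in\{l-1,l\}$ with $l'\ge1$, every run of $\lceil\lambda/w_{l'}\rceil$ consecutive labels contains an $l'$-mark.
- (b) For each $l'>l$, every run of at most $\lceil\lambda/w_l\rceil$ consecutive labels has at most $12\lambda w_{l'}/w_l$ marks of index $l'$.
- (c) For every $r$, $|\zeta(r)|\le\sqrt{2r\lambda}$.

Indeed, (a) and (c) each fail with probability at most $2Ke^{-\lambda}$. The threshold in (b) is at least six times the mean and at least $12\lambda$. Chernoff's bound, applied to the longest runs, gives failure probability at most $jK2^{-12\lambda}$.

Suppose (a)–(c) hold and a change occurs at $r$. Then $r\le2\lambda/w_{l-1}$, by (a) if $l>1$ and trivially if $l=1$. By (c),

$$|S_r-\tau|\le\eta|\zeta(r)|\le24\lambda x_l/L .$$

For $i\ge1$, let $W_i$ be the total amount of marks with index at least $l$, up to and including the label that carries the $i$-th $l$-mark. Set $W_0=0$. Take $i$ to be the number of $l$-marks among the first $r$ labels. None of these labels has a mark of index below $l$. So (a), (b) and (16) give

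$$0\le S_r-W_i\le24\lambda\sum_{l'>l}w_{l'}x_{l'}/w_l\le48\lambda x_l/L .$$

Hence $|W_i-\tau|\le72\lambda x_l/L$. For large $C_2$ this bound is below $x_l/2\le\tau$, which forces $i\ge1$.

Condition on everything except the amounts of the $l$-marks. By (15), the probability that some $i\ge1$ satisfies the last inequality is at most $288\lambda/L$. Since $L<K$, this proves (17).

It follows that the answer equals a function of $z$, except with probability at most $C\Lambda/L$. Fano's inequality and $L<K$ bound its conditional entropy by $C\Lambda^2/L$. Substitution in (13) gives $N\ge cKL/\Lambda^2$, and (5) is proved.

*Step 4: the upper bound without logarithms.* Let $M=\lceil C_4\sqrt K/\varepsilon\rceil$ and $\sigma=C_3/M$, where $C_3$ is a large constant and $C_4$ is chosen large after it. Since $\varepsilon\le K^{-5/2}$, we have $M\ge K^3$ and $K\sigma<1$. Use the following rules, at most $3M$ in total:

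- the levels $i/M$, $0<i<M$, in the original order;
- for each $k$, the levels $i\sigma/K$, $1\le i\le K^2$, in an order that starts with $k$;
- $M$ independent rules with uniform order and level uniform on $(0,1)$.

Decode by (3). With exact answers, $\hat p$ lies in the convex set $\mathcal C=\{q\in\Delta:D(q)=0\}$, which contains $p$. By (7), all margins between $p$ and any $q\in\mathcal C$ vanish.

Write $\delta=q-p$ for $q\in\mathcal C$. The first group of rules gives $\|\delta\|_1\le2K/M$. Let $J=\{k:p_k\ge K\sigma\}$ and $s=|J|$, and let $\delta_J$ be $\delta$ with the entries outside $J$ set to zero. The second group gives $|\delta_k|\le\sigma/K$ for $k\notin J$. Thus $\|\delta-\delta_J\|_1\le\sigma$. If $s\le1$, this implies $\|\delta\|_1\le2\sigma$, so assume $s\ge2$.

We show that, for each integer $1\le g\le K$,

$$P\big(\|\delta_J\|_2\ge32g\sigma\text{ for some }q\in\mathcal C\big)\le4^{-g}.\tag{18}$$

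By convexity, it suffices to exclude all $q\in\Delta$ with $\|\delta_J\|_2=32g\sigma$ and $\|\delta-\delta_J\|_1\le\sigma$. Define the score $G$ as in Lemma 3, with $g\sigma$ in place of $\sigma$ and $\delta_J$ in place of $\delta$. Require anchors to satisfy $k\in J$ and $U_k\in[1/4,1/2]$, and drop the restriction on $p(A_k)$. Since $|\delta(A)-\delta_J(A)|\le g\sigma$, a positive score implies a positive margin and excludes $q$ from $\mathcal C$.

For all but at most one $k\in J$, we have $\delta_k^2\le\|\delta_J\|_2^2/2$. For such a $k$, condition on $U_k\in[1/4,1/2]$. Then $R=\delta_J(A_k)$ is a weighted sum of independent Bernoulli variables, with

$$ER^2\ge\tfrac3{32}\|\delta_J\|_2^2=96g^2\sigma^2,\qquad ER^4\le C(ER^2)^2 .$$

The Paley–Zygmund inequality gives $P(|R|\ge4g\sigma)\ge c$. On this event the relevant anchor interval has length $g\sigma$ and lies between $p(A_k)$ and $q(A_k)$. Hence $EG\ge csg\sigma$.

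Split the random rules into $g$ batches of size $M'=\lfloor M/g\rfloor$. An anchor of a given sign exists with probability at most $sg\sigma$, and the restriction of $v^\pm$ to $J$ has squared norm at most $s$. By (8) and the Cauchy–Schwarz inequality, the expected largest deficit of the batch score over $\|\delta_J\|_2\le32g\sigma$ is at most $Cs\sqrt{M'g\sigma}$.

The mean batch score is at least $csM'g\sigma$, and $M'g\sigma\ge C_3/2$. For large $C_3$, Markov's inequality shows that each batch excludes all the vectors under consideration with probability at least $3/4$. This proves (18).

Finally, using $\|\delta_J\|_1\le\sqrt K\|\delta_J\|_2$,

$$E\|\hat p-p\|_1\le2\sigma+32\sigma\sqrt K\sum_{g\ge1}g\,4^{1-g}+4^{-K}\frac{2K}M\le\frac{C\sqrt K}M ,$$

where $C$ does not depend on $C_4$. The right side is at most $\varepsilon$ for large $C_4$, which completes the proof of (6). ∎

## References

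Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Develin, M. and Sturmfels, B. (2004). Tropical convexity. *Documenta Mathematica*, 9, 1–27.

Dirksen, S. and Mendelson, S. (2021). Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *Journal of the European Mathematical Society*, 23, 2913–2947.

Frank, E. and Kramer, S. (2004). Ensembles of nested dichotomies for multi-class problems. *Proceedings of the 21st International Conference on Machine Learning*.

Goyal, V. K., Vetterli, M. and Thao, N. T. (1998). Quantized overcomplete expansions in $\mathbb R^N$: analysis, synthesis, and algorithms. *IEEE Transactions on Information Theory*, 44, 16–31.

Jacques, L., Laska, J. N., Boufounos, P. T. and Baraniuk, R. G. (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory*, 59, 2082–2102.

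Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62, Article 21.

Plan, Y. and Vershynin, R. (2014). Dimension reduction by random hyperplane tessellations. *Discrete and Computational Geometry*, 51, 438–461.

Rogers, C. A. and Shephard, G. C. (1957). The difference body of a convex body. *Archiv der Mathematik*, 8, 220–233.

Wang, J., Shen, X. and Liu, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika*, 95, 149–167.

Wang, X., Zhang, H. H. and Wu, Y. (2019). Multiclass probability estimation with support vector machines. *Journal of Computational and Graphical Statistics*, 28, 586–595.

Wu, Y., Zhang, H. H. and Liu, Y. (2010). Robust model-free multiclass probability estimation. *Journal of the American Statistical Association*, 105, 424–436.

Xu, T. and Wang, J. (2012). An efficient model-free estimation of multiclass conditional probability. arXiv:1209.4951.

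Zeng, L. and Zhang, H. H. (2022). Linear algorithms for robust and scalable nonparametric multiclass probability estimation. arXiv:2205.12460.
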